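# Identification of Stationary Processes from Sampled Values without Sampling Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary process $X$ is observed at the points of an independent renewal process, and only the sequence of values is recorded. We ask when the law of this sequence determines the law of $X$.

If the gap law is known and has finite mean, this holds for every stationary process continuous in probability if and only if the gap law is absolutely continuous and its characteristic function is one-to-one.

For processes with continuous paths, the gap law need not be known. Suppose that it belongs to a nonparametric class which contains all smooth non-increasing densities, as well as some laws that fail the above criterion. Then the sampled values determine the law of $X$, among stationary processes with continuous paths, up to the unit of time. No Markov, Gaussian, mixing or moment assumption on $X$ is needed. We deduce a version for state-dependent sampling rates, and consistent estimation for ergodic processes in compact models.

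**AMS subject classification.** Primary 62M09, 60G10; Secondary 60K05, 62G05.

**Keywords and phrases:** Sampled data, Unobserved sampling times, Identifiability, Aliasing, Invariant subspaces.

## 1. Introduction

Prakasa Rao (1990) studied estimation of the marginal density of a stationary process from its values at the jump times of a point process. Motivated by laser anemometry, he allowed these times to be unobserved. He also cautioned that a sample may fail to carry full information about the process. We study when it does.

Kingman (1963) proved that the values at the points of an independent Poisson process of known rate determine the law of any process that is continuous in probability. For other renewal schemes, the classical theory concerns second moments. Shapiro and Silverman (1960) showed that the covariances of the sample determine the spectral density when the characteristic function of the gaps is one-to-one on the real line. They also showed that aliasing occurs when it takes a value twice in the open upper half-plane. For later work, see Beutler (1970), Masry (1978) and Srivastava and Sengupta (2010). These results do not settle the question for the full law: two samples with equal covariances may have different laws.

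More is known under a Markov model. Duffie and Glynn (2004) treated state-dependent sampling intensities. Hansen, Scheinkman and Touzi (1998) identified scalar diffusions through eigenfunctions, which independent random sampling leaves unchanged. Chorowski and Trabs (2016) obtained rates for such diffusions when the gaps are observed. We know of no earlier result in which the times are unobserved, the gap law is unknown, and no model is imposed on the dynamics.

We prove two main theorems.

Theorem 4.5 describes exactly the gap laws with finite mean for which Kingman's conclusion holds for stationary processes. When its criterion fails, there are two different on-off processes whose samples have the same law.

Theorem 5.3 concerns two stationary processes with continuous paths, sampled with possibly different gap laws. Both gap laws are assumed regular in the sense of Definition 2.2. It is enough, for instance, that each has a smooth non-increasing density. If the samples have the same law, then so do the processes, after a linear change of time. This holds even though the gap law itself may be impossible to identify.

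Section 6 treats sampling rates that depend on the state, and Section 7 treats estimation. Section 8 contains examples concerning the hypotheses.

## 2. Preliminaries

Let $(E,d)$ be a complete separable metric space. A *stationary process* will mean a strictly stationary, jointly measurable process $X=\{X_t,\ t\in\mathbb R\}$ with values in $E$ that is continuous in probability.

Let $\mu$ be a probability measure on $(0,\infty)$. Let $\tau_0=0$, and let the gaps $\tau_n-\tau_{n-1}$ be independent, with law $\mu$, and independent of $X$. The data are
$$Y_n=X_{\tau_n},\qquad n\ge0.$$
This sequence is stationary. Denote its law by $Q(X,\mu)$. Put
$$\varphi(z)=\int e^{izt}\,\mu(dt),\qquad \operatorname{Im}z\ge0 .$$

**Definition 2.1.** The law $\mu$ is *determining* if, for every $E$ and all stationary processes $X,\tilde X$ in $E$, the equality $Q(X,\mu)=Q(\tilde X,\mu)$ implies that $X$ and $\tilde X$ have the same law.

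**Definition 2.2.** The law $\mu$ is *regular* if the following conditions hold:

(A1) $\varphi(\omega)\notin(-\infty,0]$ for every real $\omega$;

(A2) there is $a=a(\mu)\in(0,\infty)$ such that $1/\varphi(\omega)+i\omega/a$ is bounded on $\mathbb R$.

**Proposition 2.1.** *Suppose $\mu$ has an absolutely continuous density $g$ on $[0,\infty)$, with $g(0)>0$ and $g'$ of bounded variation on $[0,\infty)$. If (A1) holds, then $\mu$ is regular and $a(\mu)=g(0)$. If $g$ is non-increasing, then (A1) holds.*

**Proof.** Both $g$ and $g'$ tend to zero at infinity. Two integrations by parts give
$$\varphi(\omega)=ig(0)/\omega+O(\omega^{-2}),\qquad|\omega|\to\infty .$$
Under (A1), $\varphi$ is continuous and has no real zero, so (A2) follows. If $g$ is non-increasing and $\omega\ne0$, then
$$\omega\operatorname{Im}\varphi(\omega)=\int_0^\infty(1-\cos\omega t)(-g'(t))\,dt>0 .$$
Together with $\varphi(0)=1$, this gives (A1). ∎

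**Remarks 2.1.** "Smooth" in the abstract and introduction refers to the hypothesis of Proposition 2.1. The half-normal, half-Cauchy and Lomax laws are regular. So is every mixture of exponential laws whose rate has a finite second moment.

We use two classical results. See Rudin (1987, Theorem 20.5) and Pommerenke (1992, Chapter 2).

**Lemma 2.2 (Mergelyan).** *Let $\Sigma\subset\mathbb C$ be compact with connected complement. A function continuous on $\Sigma$ and analytic in its interior is a uniform limit of polynomials on $\Sigma$.*

**Lemma 2.3 (Darboux–Picard).** *Let a function be continuous on the closed disc, analytic inside, and one-to-one on the circle. Then it is a homeomorphism onto a closed Jordan domain, and it maps the open disc conformally onto the interior of that domain.*

## 3. Some properties of the sampling operator

Let $H$ be the complex $L^2$ space of the $\sigma$-algebra generated by $X$. The shifts $X_s\mapsto X_{s+t}$ induce a strongly continuous unitary group $U_t=e^{itS}$ on $H$, where $S$ is self-adjoint and $S1=0$. For a closed set $A\subset E$, let $M_A$ be multiplication by the indicator of $\{X_0\in A\}$. Define
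$$K=\int U_t\,\mu(dt)=\varphi(S).$$
For $t_1,\dots,t_k\ge0$,
$$(3.1)\qquad P(X_0\in A_0,\ X_{t_1}\in A_1,\dots,X_{t_1+\dots+t_k}\in A_k)=\mathrm E[M_{A_0}U_{t_1}M_{A_1}\cdots U_{t_k}M_{A_k}1].$$
Integrating each $t_j$ with respect to $\mu$ gives
$$(3.2)\qquad P(Y_0\in A_0,\dots,Y_k\in A_k)=\mathrm E[M_{A_0}KM_{A_1}\cdots KM_{A_k}1].$$

To compare two models $(X,\mu)$ and $(\tilde X,\tilde\mu)$, we work on $\mathcal H=H\oplus\tilde H$. In the rest of this section and in Sections 4 and 5, the symbols $U_t$, $M_A$ and $K$ denote the direct sums of the corresponding operators. Put
$$e=1\oplus1,\qquad \ell(G\oplus\tilde G)=\mathrm EG-\mathrm E\tilde G .$$
Let $\mathcal W$ be the set of finite products of $K$ and the operators $M_A$. It contains $I=M_E$. Define
$$V=\{G\in\mathcal H:\ \ell(TG)=0\ \text{ for all }T\in\mathcal W\},$$
$$\mathcal A=\{T\text{ bounded on }\mathcal H:\ TV\subset V\}.$$
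Then $V$ is a closed subspace on which $\ell$ vanishes. The set $\mathcal A$ is an algebra, contains $\mathcal W$, and is closed under strong limits. Comparisons of this kind are familiar for functions of finite Markov chains; see Blackwell and Koopmans (1957) and Heller (1965).

**Lemma 3.1.** *If $Q(X,\mu)=Q(\tilde X,\tilde\mu)$ and $U_t\in\mathcal A$ for all $t\ge0$, then $X$ and $\tilde X$ have the same law.*

**Proof.** Every member of $\mathcal W$ can be written in the form appearing in (3.2). Equality of the sampled laws therefore gives $e\in V$. Hence
$$M_{A_0}U_{t_1}M_{A_1}\cdots U_{t_k}M_{A_k}e\in V,$$
and $\ell$ vanishes on this vector. By (3.1), the finite-dimensional distributions agree on products of closed sets. They are therefore equal. ∎

**Lemma 3.2.** *Let $B$ be a bounded operator on $\mathcal H$ with $BK=KB$ and $\ell\circ B=\ell$. If $BM_A-M_AB\in\mathcal A$ for every closed $A$, then $B\in\mathcal A$.*

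**Proof.** By the product rule for commutators, $TB-BT\in\mathcal A$ for every $T\in\mathcal W$. For $G\in V$, it follows that
$$\ell(TBG)=\ell(BTG)+\ell\big((TB-BT)G\big)=\ell(TG)=0 .$$
Thus $BG\in V$. ∎

## 4. $\mu$ is known

Let $\Pi=\{z:\operatorname{Im}z\ge0\}$.

**Proposition 4.1.** *The function $\varphi$ is one-to-one on $\Pi$ if and only if $\mu$ is absolutely continuous and $\varphi$ is one-to-one on $\mathbb R$. In that case, with $\varphi(\infty)=0$, it is a homeomorphism of $\Pi\cup\{\infty\}$ onto a closed Jordan domain, conformal in the interior.*

**Proof.** Suppose $\varphi$ is one-to-one on $\Pi$. Its image lies in the closed unit disc, so the area formula gives
$$\int_0^\infty\!\!\int_{-\infty}^\infty|\varphi'(x+iy)|^2\,dx\,dy\le\pi .$$
The inner integral is therefore finite for some $y>0$. The function $x\mapsto-i\varphi'(x+iy)$ is the Fourier transform of the finite measure $te^{-yt}\mu(dt)$. By Plancherel's theorem this measure has a density, and hence so does $\mu$.

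Conversely, suppose $\mu$ has a density and $\varphi$ is one-to-one on $\mathbb R$. By the Riemann–Lebesgue lemma, $\varphi(z)\to0$ as $z\to\infty$ in $\Pi$. There is no real zero, because $\varphi(0)=1$ and a zero at $\omega$ would give another at $-\omega$. Thus $\varphi$ is one-to-one on $\mathbb R\cup\{\infty\}$, and Lemma 2.3 applies. ∎

**Proposition 4.2.** *If $\varphi$ is one-to-one on $\Pi$, then $\mu$ is determining.*

**Proof.** Take $\tilde\mu=\mu$ in Section 3, and write $\mathbf S=S\oplus\tilde S$, so that $K=\varphi(\mathbf S)$. Let $\psi$ be the inverse of the homeomorphism in Proposition 4.1.

For $\varepsilon>0$, the function $(1-i\varepsilon\psi)^{-1}$ is continuous on the closed Jordan domain and analytic inside. By Lemma 2.2, there are polynomials $p_n$ such that
$$p_n(\varphi(\omega))\to(1-i\varepsilon\omega)^{-1}\quad\text{uniformly on }\mathbb R .$$
Hence $(I-i\varepsilon\mathbf S)^{-1}\in\mathcal A$. By the spectral theorem, $(I-it\mathbf S/n)^{-n}\to U_t$ strongly. So $U_t\in\mathcal A$ for $t\ge0$, and Lemma 3.1 applies. ∎

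For the converse, we first construct a function that all convolution powers of $\mu$ annihilate.

**Proposition 4.3.** *Suppose $\mu$ has finite mean and $\varphi$ is not one-to-one on $\Pi$. Then there is a smooth real function $m\not\equiv0$ on $[0,\infty)$ such that $m(0)=0$,*
$$(4.1)\qquad |m(t)|+|m'(t)|+|m''(t)|\le C(1+t)^{-3},$$
*and*
$$(4.2)\qquad \int m\,d\mu^{*n}=0,\qquad n\ge1 .$$

**Proof.** Let $\varphi(z_1)=\varphi(z_2)=c$ with $z_1\ne z_2$. Join $z_1$ to $z_2$ by a simple polygonal arc $\Gamma$ that lies in the open upper half-plane, except possibly for its endpoints. Since the mean is finite, $\varphi$ is Lipschitz on $\Pi$. A segment of $\Gamma$ ending on the real axis is not horizontal. Consequently
$$(4.3)\qquad|\varphi(\zeta)-c|\le C\operatorname{Im}\zeta,\qquad\zeta\in\Gamma .$$
Define
$$m(t)=t\int_\Gamma e^{i\zeta t}(\varphi(\zeta)-c)^4\,d\zeta .$$
Then $m(0)=0$. Since $\Gamma$ is bounded and $y^4e^{-ty}\le Ct^{-4}$ for $y\ge0$, (4.3) gives (4.1). By Fubini's theorem,
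$$\int m\,d\mu^{*n}=-i\int_\Gamma(\varphi^n)'(\zeta)\,(\varphi(\zeta)-c)^4\,d\zeta .$$
The integrand is the derivative of a polynomial in $\varphi$, and $\varphi$ takes the same value at both ends of $\Gamma$. This proves (4.2).

Suppose $m\equiv0$. Differentiating $m(t)/t$ at zero shows that the measure $(\varphi-c)^4d\zeta$ on $\Gamma$ annihilates all polynomials. By Lemma 2.2 it is the zero measure. Then $\varphi=c$ on $\Gamma$, so $\varphi$ is constant. This is impossible, since $\varphi(0)=1$ and $\varphi(iy)\to0$ as $y\to\infty$.

Finally, replace $m$ by its real or imaginary part, choosing one that is not identically zero. ∎

An *on-off process* will mean a stationary alternating renewal process in $\{0,1\}$ whose sojourns in state 1 are exponential. Let their rate be $\kappa$, and let the sojourns in state 0 have a density $q$ with finite mean. Put
$$p(t)=P(X_t=1\mid X_0=1),\qquad \rho=P(X_0=1).$$
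The function $p$ is continuous. Write a hat for the Laplace transform. The renewal equation and the formula $\rho=(1+\kappa\int tq(t)\,dt)^{-1}$ give
$$(4.4)\qquad \hat p(s)=\frac1{s+\kappa-\kappa\hat q(s)},\qquad \rho=\lim_{s\downarrow0}s\hat p(s).$$
Such a process is a regenerative phenomenon in the sense of Kingman (1972). By lack of memory,
$$\mathrm E[X_{t_0}\cdots X_{t_k}]=\rho\prod_{j=1}^kp(t_j-t_{j-1}),\qquad t_0<\dots<t_k.$$
Therefore, for integers $n_0<\dots<n_k$,
$$(4.5)\qquad \mathrm E[Y_{n_0}\cdots Y_{n_k}]=\rho\prod_{j=1}^k\int p\,d\mu^{*(n_j-n_{j-1})}.$$

**Proposition 4.4.** *Under the hypotheses of Proposition 4.3, there are on-off processes $X$ and $\tilde X$ with different laws such that $Q(X,\mu)=Q(\tilde X,\mu)$.*

**Proof.** For $X$, take $\kappa=1$ and $q(t)=2(1+t)^{-3}$. Put $D(s)=s+1-\hat q(s)$.

We have $q*q(t)\le2q(t/2)\le16q(t)$. Hence the measurable functions with
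$$\|u\|_q=16\sup_t|u(t)|/q(t)<\infty$$
form a Banach algebra under convolution. With $m$ from Proposition 4.3, set
$$u=m'+m-q*m,\qquad v=u'+u-q*u .$$
Since $m(0)=0$, we have $u'=m''+m'-q*m'$. Thus $u$ and $v$ belong to the algebra by (4.1), and
$$\hat u=\hat mD,\qquad \hat uD=u(0)+\hat v .$$

For small $\varepsilon>0$, define
$$h_\varepsilon=\sum_{n\ge1}(-\varepsilon u)^{*n},\qquad r_\varepsilon=v+u(0)h_\varepsilon+v*h_\varepsilon .$$
The norms $\|r_\varepsilon\|_q$ stay bounded as $\varepsilon\to0$. For $s\ge0$,
$$(4.6)\qquad \frac{D(s)}{1+\varepsilon\hat u(s)}=D(s)-\varepsilon\,\frac{u(0)+\hat v(s)}{1+\varepsilon\hat u(s)}=s+\big(1-\varepsilon u(0)\big)-\big(\hat q(s)+\varepsilon\hat r_\varepsilon(s)\big).$$

Fix $\varepsilon$ so small that $\varepsilon|r_\varepsilon|\le q/2$. Since $D(0)=0$, (4.6) at $s=0$ shows that
$$\tilde\kappa:=1-\varepsilon u(0)=\int_0^\infty(q+\varepsilon r_\varepsilon)\,dt>0 .$$
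So $\tilde q=(q+\varepsilon r_\varepsilon)/\tilde\kappa$ is a probability density with finite mean. Let $\tilde X$ be the on-off process with parameters $\tilde\kappa$ and $\tilde q$. By (4.4) and (4.6), the Laplace transform of $\tilde p$ is
$$(1+\varepsilon\hat u)/D=\hat p+\varepsilon\hat m .$$
Hence $\tilde p=p+\varepsilon m$ and $\tilde\rho=\rho$.

The two processes have different laws because $m\not\equiv0$. By (4.2), they have the same moments (4.5). These moments determine the law of a sequence of zeros and ones. ∎

**Theorem 4.5.** *Suppose $\mu$ has finite mean. The following are equivalent:*

*(i) $\mu$ is determining;*

*(ii) on-off processes with different laws have different sampled laws;*

*(iii) $\varphi$ is one-to-one on the closed upper half-plane;*

*(iv) $\mu$ is absolutely continuous and $\varphi$ is one-to-one on $\mathbb R$.*

*The implications (iv) $\Leftrightarrow$ (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii) hold without the assumption on the mean.*

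**Proof.** Clearly (i) implies (ii). The other implications are Propositions 4.1, 4.2 and 4.4. ∎

**Remarks 4.1.** For the gamma law of shape $k$, we have $\varphi(z)=(1-iz)^{-k}$. This is one-to-one on $\Pi$ exactly when $k\le2$. Thus every second value of a Poisson sample still determines the law of any stationary process, while every third value need not.

## 5. $\mu$ is unknown and $X$ has continuous paths

In the next two propositions, $\mu$ and $\tilde\mu$ are regular, with $a(\mu)=a(\tilde\mu)=1$. Define the bounded functions
$$b(\omega)=\frac1{\varphi(\omega)}+i\omega,\qquad \tilde b(\omega)=\frac1{\tilde\varphi(\omega)}+i\omega,$$
and the operators
$$B=b(S)\oplus\tilde b(\tilde S),\qquad Z_t=U_te^{-tB}.$$
The operator $B$ is bounded and commutes with $K$. Since $b(0)=\tilde b(0)=1$, and $S$ and $\tilde S$ annihilate constants,
$$(5.1)\qquad \ell\circ B=\ell .$$

**Remarks 5.1.** The following picture guides the proof. Since $K=(B-iS)^{-1}$, the data resemble a Poisson sample of an evolution that follows $X$ and also makes jumps in time. The jumps are described by $B$, and their weights need not be positive. With positive weights this is the subordination found in Kingman (1964).

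If $X$ is continuous, every jump in the value must come from $B$. We isolate these jumps by deleting them, as is done for Markov processes (Meyer (1975)), using products in the manner of Chernoff (1968). Lemma 3.2 then deals with the jumps that leave the value unchanged.

**Proposition 5.1.** *$Z_t\in\mathcal A$ for every $t\ge0$.*

**Proof.** By (A2), $\varphi$ and $\tilde\varphi$ vanish at infinity. So the spectrum of $K$ is contained in $\varphi(\mathbb R)\cup\tilde\varphi(\mathbb R)\cup\{0\}$. By (A1), the half-line $(-\infty,0)$ lies in the unbounded component of the resolvent set.

Let $G\in V$ and $F\perp V$. The analytic function $\zeta\mapsto\langle(K-\zeta I)^{-1}G,F\rangle$ vanishes for $|\zeta|>1$, by the Neumann series. It therefore vanishes on the whole unbounded component. Thus $(K+\varepsilon I)^{-1}\in\mathcal A$ for every $\varepsilon>0$.

For $t>0$, it follows that $[K(K+(t/n)I)^{-1}]^n\in\mathcal A$. On $H$, this operator is the function
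$$\Big(1+\frac tn\big(b(\omega)-i\omega\big)\Big)^{-n}$$
of $S$. For large $n$ this function is bounded by $(1-t\|b\|_\infty/n)^{-n}$. It converges pointwise to $e^{i\omega t}e^{-tb(\omega)}$. The same holds on $\tilde H$. So the operators converge strongly to $Z_t$. ∎

**Proposition 5.2.** *Suppose $X$ and $\tilde X$ have continuous paths. If $A$ and $A_1$ are closed sets at positive distance, then $M_ABM_{A_1}\in\mathcal A$.*

**Proof.** Fix $G\in V$ and $F\perp V$. We compute the right derivative of $\langle U_tG,F\rangle$ at zero in two ways.

For $0<\delta\le1$, write
$$Z_\delta=U_\delta-\delta B_\delta,\qquad B_\delta=\delta^{-1}U_\delta(I-e^{-\delta B}).$$
The operators $B_\delta$ are uniformly bounded and converge strongly to $B$ as $\delta\downarrow0$. Since $\langle Z_\delta G,F\rangle=0$ by Proposition 5.1,
$$(5.2)\qquad \lim_{t\downarrow0}t^{-1}\langle U_tG,F\rangle=\langle BG,F\rangle .$$

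For the second computation, put
$$R_\delta=U_\delta-M_AU_\delta M_{A_1},\qquad C_\delta=B_\delta-M_AB_\delta M_{A_1},\qquad C=B-M_ABM_{A_1}.$$
Then $\|C_\delta\|\le c$ for some constant $c$, and $C_\delta\to C$ strongly. By Proposition 5.1,
$$(5.3)\qquad R_\delta-\delta C_\delta=Z_\delta-M_AZ_\delta M_{A_1}\in\mathcal A .$$

Regard $\mathcal H$ as the $L^2$ space of the disjoint union of the two probability spaces. Let $\xi$ be the process equal to $X$ on the first and to $\tilde X$ on the second. For $j\ge1$, the operator $R_\delta^j$ is $U_{j\delta}$ followed by multiplication by the indicator of the event
$$\{\text{there is no }1\le l\le j\text{ with }\xi_{(l-1)\delta}\in A\text{ and }\xi_{l\delta}\in A_1\}.$$
In particular, $\|R_\delta\|\le1$. If $j\delta\le1$, this indicator equals one outside
$$N_\delta=\Big\{\sup_{s,s'\in[0,1],\ |s-s'|\le\delta}d(\xi_s,\xi_{s'})\ge d(A,A_1)\Big\}.$$

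By path continuity, $N_\delta$ decreases to a null set as $\delta\downarrow0$. Multiplication by $1_{N_\delta}$ therefore tends to zero strongly, and hence uniformly on compact subsets of $\mathcal H$. If $\mathcal K\subset\mathcal H$ is compact, so is $\{U_sJ:\ 0\le s\le1,\ J\in\mathcal K\}$. Consequently
$$(5.4)\qquad \sup_{J\in\mathcal K}\ \sup_{0\le j\le1/\delta}\|R_\delta^jJ-U_{j\delta}J\|\to0\qquad\text{as }\delta\downarrow0 .$$

Fix $t\in(0,1]$ and let $\delta=t/n$. Expanding the product gives
$$(5.5)\qquad (R_\delta-\delta C_\delta)^n=R_\delta^n-\delta\sum_{j=0}^{n-1}R_\delta^{\,n-1-j}C_\delta R_\delta^{\,j}+\Delta_n ,$$
where
$$\|\Delta_n\|\le(1+c\delta)^n-1-nc\delta\le e^{ct}-1-ct .$$

Apply (5.5) to $G$ and let $n\to\infty$. By (5.4), $R_\delta^nG\to U_tG$. In the sum we make three successive replacements, each with an error tending to zero uniformly in $j$:

- $R_\delta^jG$ by $U_{j\delta}G$, using (5.4);
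- $C_\delta$ by $C$, since strong convergence is uniform on the compact set $\{U_sG:\ 0\le s\le1\}$;
- $R_\delta^{n-1-j}$ by $U_{(n-1-j)\delta}$, using (5.4) with $\mathcal K=\{CU_sG:\ 0\le s\le1\}$.

The resulting Riemann sum converges to $\int_0^tU_{t-s}CU_sG\,ds$.

By (5.3), the left side of (5.5) maps $G$ into $V$. Taking the inner product with $F$, we obtain
$$\Big|\langle U_tG,F\rangle-\int_0^t\langle U_{t-s}CU_sG,F\rangle\,ds\Big|\le(e^{ct}-1-ct)\,\|G\|\,\|F\| .$$
Divide by $t$ and let $t\downarrow0$. This gives
$$(5.6)\qquad \lim_{t\downarrow0}t^{-1}\langle U_tG,F\rangle=\langle CG,F\rangle .$$

By (5.2) and (5.6), $\langle M_ABM_{A_1}G,F\rangle=0$. Since $G\in V$ and $F\perp V$ were arbitrary, the result follows. ∎

**Theorem 5.3.** *Let $X$ and $\tilde X$ be stationary processes with continuous paths in $E$. Let $\mu$ and $\tilde\mu$ be regular, with $a=a(\mu)$ and $\tilde a=a(\tilde\mu)$. If*
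$$Q(X,\mu)=Q(\tilde X,\tilde\mu),$$
*then $\{X_{t/a},\ t\in\mathbb R\}$ and $\{\tilde X_{t/\tilde a},\ t\in\mathbb R\}$ have the same law. In particular, if $\mu=\tilde\mu$, then $X$ and $\tilde X$ have the same law.*

**Proof.** Replace $X_t$ by $X_{t/a}$ and $\tau_n$ by $a\tau_n$. This leaves the sample unchanged and replaces $\varphi(\omega)$ by $\varphi(a\omega)$. Do the same in the second model. We may thus assume $a=\tilde a=1$.

Let $A$ be closed and nonempty, and put $A_n=\{x:\ d(x,A)\ge1/n\}$. Then $M_{A_n}\to I-M_A$ strongly. By Proposition 5.2, both $M_ABM_{A_n}$ and $M_{A_n}BM_A$ belong to $\mathcal A$. Passing to the limit,
$$BM_A-M_AB=(I-M_A)BM_A-M_AB(I-M_A)\in\mathcal A .$$
By (5.1) and Lemma 3.2, $B\in\mathcal A$. Hence $e^{tB}\in\mathcal A$, and Proposition 5.1 gives
$$U_t=Z_te^{tB}\in\mathcal A,\qquad t\ge0 .$$
Lemma 3.1 completes the proof. ∎

**Remarks 5.2.** Even for a known gap law, Theorem 5.3 is not a consequence of Theorem 4.5. Let $g(t)$ be proportional to $e^{-t}(1+\cos10t)$. Then $\varphi(\omega)$ is a positive multiple of
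$$\frac1{1-i\omega}+\frac12\Big[\frac1{1-i(\omega-10)}+\frac1{1-i(\omega+10)}\Big].$$
Its real part is positive, so $\mu$ is regular by Proposition 2.1. Its imaginary part is negative at $\omega=9$ and positive at $\omega=10$. Hence $\varphi(\omega_0)=\varphi(-\omega_0)$ for some $\omega_0\in(9,10)$. This sampling scheme confuses two on-off processes, yet it distinguishes any two stationary laws with continuous paths.

## 6. The sampling rate depends on $X$

Let $X$ have continuous paths. Let $w:E\to(0,\infty)$ be continuous with $\mathrm Ew(X_0)<\infty$. Put
$$\Lambda_t=\int_0^tw(X_s)\,ds,\qquad X^w_u=X_{\Lambda^{-1}(u)}.$$
By the ergodic theorem, $\Lambda$ is almost surely an increasing bijection of $\mathbb R$.

Suppose now that $\tau_n=\Lambda^{-1}(\sigma_n)$, where $\{\sigma_n\}$ is a renewal sequence with $\sigma_0=0$ and gap law $\mu$, independent of $X$. If $\mu$ has hazard rate $h$, the sampling intensity on $(\tau_n,\tau_{n+1}]$ is
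$$\lambda_t=w(X_t)\,h(\Lambda_t-\Lambda_{\tau_n}).$$

The classical theorem on time changes of flows (Totoki (1966)) states that $X^w$ is stationary under the measure
$$dP^w=\frac{w(X_0)}{\mathrm Ew(X_0)}\,dP .$$
Under $P^w$ the sequence $\{X_{\tau_n}\}$ is therefore stationary. Denote its law by $Q(X,w,\mu)$.

**Theorem 6.1.** *Let $(X,w,\mu)$ and $(\tilde X,\tilde w,\tilde\mu)$ be two such models with regular gap laws. Suppose $Q(X,w,\mu)=Q(\tilde X,\tilde w,\tilde\mu)$.*

*(i) The law of $\{X^w_{t/a}\}$ under $P^w$ equals that of $\{\tilde X^{\tilde w}_{t/\tilde a}\}$ under $\tilde P^{\tilde w}$.*

*(ii) If $w=\tilde w$, then $\{X_{t/a}\}$ and $\{\tilde X_{t/\tilde a}\}$ have the same law under the original measures.*

**Proof.** We have $X_{\tau_n}=X^w_{\sigma_n}$, and $\{\sigma_n\}$ remains an independent renewal sequence under $P^w$. So (i) follows from Theorem 5.3.

For (ii), the path map $X\mapsto X^w$ commutes with linear changes of time. Its inverse is the corresponding map for $1/w$. Applying this inverse in (i), we find that $\{X_{t/a}\}$ under $P^w$ and $\{\tilde X_{t/\tilde a}\}$ under $\tilde P^w$ have the same law. Weight this common law by the reciprocal of $w$ at the time-zero value, and normalize. ∎

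**Remarks 6.1.** If $w$ is unknown, the time change in (i) cannot be removed, since $(X^w,1,\mu)$ produces the same data as $(X,w,\mu)$. In particular, a marginal density $f$ cannot be distinguished from the normalized product $wf$. So the bias described in Proposition 8.2 of Prakasa Rao (1990) cannot in general be corrected from the values alone.

## 7. Estimation

Choose the unit of time so that $a(\mu)=1$. Let $\mathcal P$ be a weakly compact set of stationary laws on $C(\mathbb R,E)$, with the topology of locally uniform convergence. For $E=\mathbb R^k$, Kolmogorov's criterion provides an example: the stationary laws satisfying
$$\mathrm E|X_0|^2\le L,\qquad \mathrm E|X_t-X_0|^\beta\le L|t|^{1+\eta},$$
for fixed positive constants $L,\beta,\eta$.

For $L>1$, let $\mathcal M_L$ be the set of gap laws with mean at most $L$ such that, for all real $\omega$,
$$\varphi(\omega)\ne0,\qquad|1/\varphi(\omega)+i\omega|\le L,\qquad|\arg\varphi(\omega)|\le\pi-1/L .$$
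These laws are regular. They form a tight family, and the conditions pass to weak limits because $|\varphi(\omega)|\ge(|\omega|+L)^{-1}$. A limit has no atom at zero, since its characteristic function vanishes at infinity. Hence $\Theta=\mathcal P\times\mathcal M_L$ is compact. Write $Q_\theta$ for the sampled law corresponding to $\theta\in\Theta$.

Choose continuous functions $f_j:E^j\to[-1,1]$, $j\ge1$, whose integrals determine a probability measure on $E^{\mathbb N}$. Define
$$D_n(\theta)=\sum_{j=1}^n2^{-j}\Big|\frac1{n-j+1}\sum_{l=0}^{n-j}f_j(Y_l,\dots,Y_{l+j-1})-\int f_j\,dQ_\theta\Big| .$$
Fix a dense sequence in $\Theta$. Let $\hat\theta_n=(\hat P_n,\hat\mu_n)$ be its first member satisfying $D_n(\hat\theta_n)\le\inf_\Theta D_n+1/n$.

**Theorem 7.1.** *Suppose $X$ is ergodic, its law belongs to $\mathcal P$, and $\mu\in\mathcal M_L$. Then $\hat P_n$ converges weakly to the law of $X$, almost surely.*

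**Proof.** The evaluation map $(x,t)\mapsto x(t)$ is continuous on $C(\mathbb R,E)\times\mathbb R$. Hence $\theta\mapsto Q_\theta$ is weakly continuous. In particular, $\hat\theta_n$ is well defined.

Since $\varphi$ vanishes at infinity, $|\varphi(\omega)|<1$ for $\omega\ne0$. On $H$, the powers $K^n$ therefore converge strongly to the projection onto $\ker S$. By ergodicity, this kernel consists of the constants. Formula (3.2) now shows that $\{Y_n\}$ is mixing in the ergodic-theoretic sense, and hence ergodic.

By the ergodic theorem, $D_n$ converges almost surely, uniformly on $\Theta$, to the continuous function
$$D_\infty(\theta)=\sum_{j\ge1}2^{-j}\Big|\int f_j\,dQ(X,\mu)-\int f_j\,dQ_\theta\Big| .$$
This function vanishes at the true parameter. Every limit point $\theta$ of $\hat\theta_n$ thus satisfies $Q_\theta=Q(X,\mu)$. By Theorem 5.3, its first component is the law of $X$. Compactness of $\Theta$ gives the result. ∎

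**Remarks 7.1.** Suppose $E=\mathbb R^k$, and the joint densities of $(X_{t_1},\dots,X_{t_r})$ exist and are uniformly bounded and equicontinuous over $\mathcal P$. By the Arzelà–Ascoli theorem, the density under $\hat P_n$ then converges locally uniformly to the true one, almost surely. Joint densities at prescribed lags can thus be estimated although no lag is observed. We obtain no rate of convergence.

## 8. Remarks

**Remarks 8.1.** Theorem 5.3 needs continuity of both processes. Let $X$ be a stationary Ornstein–Uhlenbeck process. Let $\sigma(t)$ be $t$ plus an independent compound Poisson process with rate one and standard exponential jumps. Then $\tilde X_t=X_{\sigma(t)}$ is stationary and has jumps, so it is not a rescaling of $X$.

Sampling $\tilde X$ with standard exponential gaps is the same as sampling $X$ with the gap law given by
$$1/\varphi(\omega)=2-i\omega-(1-i\omega)^{-1}.$$
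Both gap laws are regular.

**Remarks 8.2.** Some condition on the gap law is needed, even for continuous paths and a known non-increasing density. Let $\mu$ be uniform on $(0,1)$. Let $X_t=F(\vartheta+t)$, where $F$ is continuous with period one and $\vartheta$ is uniform on $(0,1)$. The sampled values are independent, with the law of $F(\vartheta)$. They reveal nothing else about $F$.

We do not know whether (A1) can be omitted from Theorem 5.3 for densities that satisfy the other hypotheses of Proposition 2.1.

**Remarks 8.3.** The gap law need not be identifiable in Theorem 5.3. Suppose $\{X_s,\ s\le0\}$ and $\{X_s,\ s\ge R\}$ are independent. Then (3.1) is constant in each $t_j$ on $[R,\infty)$. So $Q(X,\mu)$ depends only on the restriction of $\mu$ to $(0,R)$, and different regular laws can share this restriction. The theorem identifies the process nevertheless.
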